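# Counting Inversions: A Short Proof that Ranking Losses Bound Ranking Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking functions are trained with surrogate losses but judged by measures such as NDCG and MAP. Chen, Liu, Lan, Ma and Li connected the two through the *essential loss*. Up to explicit constants, it lies above (1−NDCG) and (1−MAP), and below the losses of Ranking SVM, RankBoost, RankNet and ListMLE. We give a short proof of their theorem. It attaches one inversion count to each position of an ideal list, and compares every measure and loss with these counts term by term. No auxiliary lemma or induction is needed, and multi-level ratings and tied scores require no separate treatment. The same counts give smaller constants, which are optimal for MAP and for the standard untruncated NDCG.

## 1 Introduction

In learning to rank, one fits a scoring function to rated objects and then sorts new objects by their scores. Pairwise methods, such as Ranking SVM [9], RankBoost [8] and RankNet [2], penalize pairs that are scored in the wrong order. Listwise methods, such as ListMLE [14], penalize a whole list. Neither kind of penalty is the quantity reported at test time, so one would like to know that a small training loss forces a good value of NDCG or MAP.

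Chen et al. [5] proved that it does. They viewed ranking as a series of classification steps, and placed the weighted number of failed steps, called the essential loss, between the ranking errors and the training losses. Much of their proof goes into four tasks:

- evaluating the essential loss exactly for binary ratings (their Lemma 1);
- reducing multi-level ratings to binary ones for MAP;
- following the classifier through the rating levels one by one (their Lemma 2);
- repeating the argument for tied scores (their Theorem 3).

We show that all four can be dropped. At each step we count the objects that have overtaken the one that should come next. If there are $c$ of them, that object drops at most $c$ positions and loses at most $c/(1+c)$ in precision. The essential loss charges $\min(1,c)$. ListMLE charges at least $\log_2(1+c)$ bits, and for a suitable ideal list the pairwise losses charge at least $c$. The theorem then comes down to

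$$\frac{c}{1+c}\;\le\;\min(1,c)\;\le\;\log_2(1+c)\;\le\;c,\qquad c=0,1,2,\dots\tag{1}$$

The whole argument consists of the two proofs in Sections 3.2 and 3.3.

## 2 Related work

We first fix the losses and measures, and then describe the earlier arguments closest to ours.

### 2.1 Loss functions

There are $n\ge2$ objects. Object $i$ has a label $l(i)\in\{0,\dots,K-1\}$ and a score $f_i=f(x_i)$. The predicted list $\pi$ sorts the objects by decreasing score, **with ties broken arbitrarily**, and $r(i)$ is the position of $i$ in $\pi$. We say that $j$ is *ahead of* $i$ if $r(j)<r(i)$. This implies $f_j\ge f_i$, which is all that we use about $\pi$.

A permutation $y$ is *consistent* if $l(y(1))\ge\dots\ge l(y(n))$. Let $Y$ be the set of consistent permutations.

The *pairwise loss* is

$$L^p=\sum_{i=1}^n p(i),\qquad p(i)=\sum_{j:\,l(j)<l(i)}\phi(f_i-f_j),$$

where $\phi\ge0$ everywhere and $\phi(z)\ge1$ for $z\le0$. Ranking SVM, RankBoost and RankNet use $(1-z)_+$, $e^{-z}$ and $\log_2(1+e^{-z})$, respectively. The base 2 is the normalization $\phi(0)=1$ used in [5]. With natural logarithms, the RankNet bounds below acquire a factor $1/\ln2$.

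For $y\in Y$, the *ListMLE loss* is

$$L^l(y)=\sum_{s=1}^{n} q_s(y),\qquad q_s(y)=\ln\sum_{t=s}^n e^{\,f_{y(t)}-f_{y(s)}}.$$

### 2.2 Ranking measures

Let $G\ge0$ be a non-decreasing gain and $D\ge0$ a non-increasing discount, which may vanish beyond a cutoff. Then

$$\mathrm{NDCG}=\frac1N\sum_{i=1}^nG(l(i))\,D(r(i)),$$

where $N>0$ is the largest value of the sum over all lists. Exchanging an earlier object with a later one of larger label never decreases the sum. Hence $N=\sum_sG(l(y(s)))D(s)$ for every $y\in Y$.

For MAP, fix a threshold $k^*$ and call $i$ *relevant* if $l(i)\ge k^*$. Suppose that there are $m\ge1$ relevant objects, and let $P(i)$ be the fraction of the first $r(i)$ objects of $\pi$ that are relevant. MAP is the average of $P(i)$ over the relevant $i$.

Every $y\in Y$ lists the relevant objects first. So, for every $y\in Y$,

$$N(1-\mathrm{NDCG})=\sum_{s=1}^nG(l(y(s)))\big[D(s)-D(r(y(s)))\big],\qquad m(1-\mathrm{MAP})=\sum_{s=1}^m\big[1-P(y(s))\big].\tag{2}$$

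### 2.3 Previous bounds

The statements of Theorems 1–3 and Proposition 1 below are due to Chen et al. [5]. We also keep three ingredients of their proof: a successful step leaves its object at or above its ideal position; a failed step costs ListMLE at least $\ln2$; and equally rated objects can be listed in their predicted order.

The closest later work that we know is that of Chaudhuri and Tewari [3, 4]. They bound both ranking errors by a weighted sum of one hinge term per object, also arguing object by object for NDCG. This gives another route to the Ranking SVM case of Theorem 3, but those bounds do not address the essential loss or ListMLE. Jin and Geng [10] identify the DCG error with a weighted number of misordered pairs when both gain and discount are linear. Wang et al. [13] obtain surrogates by writing a rank as a count of comparisons, and Bruch et al. [1] bound a rank by a sum of exponentials, as we do in (5).

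The counts that we use form the classical inversion table, or Lehmer code, of one permutation relative to another [11]. They have appeared in stagewise ranking models [7] and in label ranking [12]. Our contribution is the observation that these counts control all the quantities in the theorem of [5] at once.

## 3 Main results

We express the essential loss through inversion counts, and then bound it from both sides.

### 3.1 Essential loss: ranking as a sequence of counts

**Definition 1.** *Let $y\in Y$. An **overtaker** at step $s$ is an object $y(t)$, with $t>s$, that is ahead of $y(s)$. The number of overtakers at step $s$ is $c_s=c_s(y)$.*

For example, if $y=(A,B,C,E)$ and $\pi=(B,E,A,C)$, the counts are $(2,0,1,0)$.

Step $s$ of the classification sequence in [5] selects whichever of $y(s),\dots,y(n)$ comes first in $\pi$, and it fails unless this is $y(s)$. Thus it fails exactly when $c_s\ge1$. For non-negative weights $\beta(1),\dots,\beta(n-1)$, the *essential loss* of [5] is therefore

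$$L_\beta=\min_{y\in Y}\sum_{s}\beta(s)\min\big(1,c_s(y)\big).$$

Since $c_n=q_n(y)=p(y(n))=0$, sums of these quantities may run to either $n-1$ or $n$.

### 3.2 Inversion counts: upper bounds on the ranking errors

**Theorem 1.** *Let $\beta_1(s)=G(l(y(s)))D(s)$, which is the same for all $y\in Y$, and let $\beta_2\equiv1$. Then*

$$1-\mathrm{NDCG}\le\frac1N L_{\beta_1},\qquad 1-\mathrm{MAP}\le\frac1mL_{\beta_2}.$$

*Proof.* Fix $y\in Y$. Every object ahead of $y(s)$ is either one of $y(1),\dots,y(s-1)$ or an overtaker. Hence $r(y(s))\le s+c_s$, and

$$D(s)-D(r(y(s)))\le D(s)-D(s+c_s)\le D(s)\min(1,c_s).\tag{3}$$

If $s\le m$, then $y(1),\dots,y(s)$ are all relevant. The part of $\pi$ up to and including $y(s)$ thus contains at most $c_s$ irrelevant objects and at least one relevant object. So

$$1-P(y(s))\le\frac{c_s}{1+c_s}\le\min(1,c_s).\tag{4}$$

Substitute (3) and (4) into (2), and minimize over $y$. □

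### 3.3 Inversion counts: lower bounds on the loss functions

Let $y^*\in Y$ be the consistent permutation that lists equally rated objects in the same order as $\pi$. Write $\beta_{\max}=\max_{s<n}\beta(s)$.

**Theorem 2.** *For all non-negative weights $\beta$ and every $y\in Y$,*

$$L_\beta\le\sum_s\beta(s)\,p(y^*(s))\le\beta_{\max}L^p,\qquad L_\beta\le\frac1{\ln2}\sum_s\beta(s)\,q_s(y)\le\frac{\beta_{\max}}{\ln2}L^l(y).$$

*Proof.* The object $y(s)$ and its overtakers all have score at least $f_{y(s)}$. Each therefore contributes at least 1 to the sum inside $q_s(y)$, and

$$\frac{q_s(y)}{\ln2}\ge\log_2\big(1+c_s(y)\big)\ge\min\big(1,c_s(y)\big).\tag{5}$$

In $y^*$, an overtaker at step $s$ has a strictly smaller label than $y^*(s)$, because $y^*$ and $\pi$ agree on equally rated pairs. Each therefore contributes at least 1 to $p(y^*(s))$, and

$$p(y^*(s))\ge c_s(y^*)\ge\min\big(1,c_s(y^*)\big).\tag{6}$$

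Multiply (5) and (6) by $\beta(s)$ and sum over $s$. The right-hand sums are at least $L_\beta$ by definition. The remaining inequalities follow from $\beta(s)\le\beta_{\max}$. □

### 3.4 Summary

Since $\beta_1(s)\le G(K-1)D(1)$, Theorems 1 and 2 combine to give the following bounds.

**Theorem 3.** *For all scores, every way of breaking ties, and every $y\in Y$,*

$$1-\mathrm{NDCG}\le\frac{G(K-1)D(1)}{N}\,L^p,\qquad 1-\mathrm{MAP}\le\frac1m\,L^p,$$

$$1-\mathrm{NDCG}\le\frac{G(K-1)D(1)}{N\ln2}\,L^l(y),\qquad 1-\mathrm{MAP}\le\frac1{m\ln2}\,L^l(y).$$

This completes the proof of the main theorem of [5], with its original constants.

## 4 Discussion

The supplementary theoretical claims of [5] follow with little extra work. The first concerns weighted losses. Let $h(i)$ be the number of objects rated above $i$, and put

$$w(i)=G(l(i))D(1+h(i)),\qquad \tilde L^p=\sum_iw(i)p(i),\qquad \tilde L^l(y)=\sum_s\beta_1(s)q_s(y).$$

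**Proposition 1.** *For every $y\in Y$,*

$$N(1-\mathrm{NDCG})\le\tilde L^p\le G(K-1)D(1)\,L^p,$$

$$N(1-\mathrm{NDCG})\le\frac{\tilde L^l(y)}{\ln2}\le\frac{G(K-1)D(1)}{\ln2}\,L^l(y).$$

*Proof.* Every consistent $y$, including $y^*$, satisfies $s\ge1+h(y(s))$. Hence $\beta_1(s)\le w(y(s))\le G(K-1)D(1)$. Now apply Theorem 1, followed by the weighted sums in Theorem 2. □

The second claim concerns the vanishing of the essential loss. All the counts $c_s(y)$ are zero exactly when $y=\pi$. For positive weights, $L_\beta=0$ is therefore equivalent to $\pi\in Y$. By Theorem 1, $L_{\beta_1}=0$ implies $\mathrm{NDCG}=1$, and $L_{\beta_2}=0$ implies $\mathrm{MAP}=1$. The converses hold in the following form.

- Suppose that $G$ is strictly increasing and that $D$ is strictly decreasing until it reaches zero. If $\mathrm{NDCG}=1$, each position of $\pi$ with positive discount has a label at least as large as every later label, since otherwise an exchange would increase NDCG. So $y^*$ agrees with $\pi$ on this initial segment, and its counts vanish there. Elsewhere $\beta_1=0$. Hence $L_{\beta_1}=0$.
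- For binary ratings with $k^*=1$, $\mathrm{MAP}=1$ means that $\pi\in Y$, so $L_{\beta_2}=0$. The restriction to binary ratings is needed: a list with labels $(1,2)$ and $k^*=1$ has $\mathrm{MAP}=1$ but $L_{\beta_2}=1$.

Finally, the passage from $c_s$ to $\min(1,c_s)$ discards information. Omitting it improves Theorem 3.

**Proposition 2.** *Let $L$ be either $L^p$ or $L^l(y)/\ln2$, where $y\in Y$, and let*

$$\gamma=\max_{1\le s<t\le n}\frac{D(s)-D(t)}{\log_2(1+t-s)}\le D(1).$$

*Then*

$$1-\mathrm{NDCG}\le\frac{\gamma\,G(K-1)}{N}\,L,\qquad 1-\mathrm{MAP}\le\frac{1}{2m}\,L.$$

*Proof.* In the pairwise case, take $y=y^*$. By (1), (5) and (6), we have $\sum_s\log_2(1+c_s)\le L$ in both cases. The middle term of (3) is at most $\gamma\log_2(1+c_s)$, by the definition of $\gamma$. The middle term of (4) is at most $\frac12\log_2(1+c_s)$: check $c_s=0,1,2$ directly, and note that this bound is at least 1 for $c_s\ge3$. Substitute into (2). □

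For the standard untruncated discount $D(s)=1/\log_2(1+s)$, we have

$$\gamma=1-\frac1{\log_23}\approx0.369,$$

in place of $D(1)=1$. Indeed, $D$ is convex, so it suffices to consider $s=1$. The ratio $(1-D(t))/\log_2t$ takes the stated value at $t=2$. It equals $1/(2\log_23)<1/3$ at $t=3$, is at most $(2/3)/2$ for $4\le t\le7$, and is at most $1/3$ for $t\ge8$.

Neither this constant nor the constant $1/2$ can be lowered. Take $G(0)=0$, $\phi(0)=1$ and $1\le k^*\le K-1$. Let two objects with labels $K-1$ and $0$ have equal scores, and break the tie the wrong way. Then $L=1$ for both losses, and both inequalities of Proposition 2 are equalities.

## 5 Conclusion and future work

The bounds relating NDCG, MAP, the essential loss, and the pairwise and ListMLE losses all follow from comparing simple functions of one inversion count per position. Two questions are left for further study.

(1) The proof applies to any loss whose $s$-th term dominates $\min(1,c_s(y))$ for some fixed consistent $y$. It would be useful to know which other listwise losses can be decomposed in this way.

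(2) The bounds hold list by list, and they do not imply statistical consistency. For average precision, no convex surrogate on the scores is calibrated in general [6]. One may ask under which assumptions on the distribution the inversion counts also control the excess risk.
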